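\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\title{A Short Analysis of SAGA, Finito, and SDCA\\ Using a Mean--Variance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Seiler, and Rantzer showed that linear convergence of SAGA, Finito, and SDCA, with or without individual convexity, is certified by two linear matrix inequalities (LMIs) of size at most $3\times3$. They assemble a large LMI for each method and then block diagonalize it. We give a direct proof. The expected change of the Lyapunov function is an average of one quadratic form over the sampled index. This average is a mean term plus a variance term, and these terms are the two LMIs. No large matrix is formed, and one identity covers the three methods. The same splitting gives all of their explicit rate bounds, some with better constants, without solving an LMI. For Finito the argument rests on the observation that a Finito step is a SAGA step followed by centering of the table. We also include a short proof of their general LMI condition.
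\end{abstract}

\section{Introduction}

A rate certificate is easier to check and to reuse when one can see where its entries come from. This paper gives such a derivation for certificates concerning the finite sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ g(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
SAGA \citep{saga}, Finito \citep{finito}, and dual-free SDCA \citep{sdca} reach a linear rate on such problems by storing a table with $n$ rows and refreshing one row per iteration.

Extending the quadratic constraint method of \citet{lrp}, \citet{hsr}, abbreviated HSR below, analyzed the three methods together. Their result has three layers. Their Theorem~1 gives an LMI condition, of size growing with $n$, for an abstract jump system. Their Theorem~2 turns it into two small LMIs for each method. Three corollaries then give explicit rates. We reprove all three layers at full strength.

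\begin{enumerate}
\item Our main contribution is a direct proof of the small LMI theorem (Theorem~\ref{thm:small}). The original proof constructs state matrices for each method, evaluates three averaged matrix products and a multiplier matrix for each, and applies a four-part lemma on matrices with blocks $\mu I_n+qee^T$ (HSR, Section~3 and Appendices~A and~C). All of this is replaced by one use of the identity ``second moment $=$ squared mean $+$ variance''. The general LMI condition is not needed either.
\item We derive the four SAGA bounds and the three Finito bounds from a single inequality (Lemma~\ref{lem:step}). This removes the Schur complement calculations and the intermediate relaxation of the Finito LMIs (HSR, Sections~5.2 and~5.3). It also shows that Finito attains the SAGA rates for every $n$, in line with numerical tests reported by HSR.
\item We prove the general LMI condition (Theorem~\ref{thm:large}) by evaluating one trace. Here the underlying dissipation argument is that of HSR, and only the bookkeeping is shorter.
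\end{enumerate}

The splitting into means and deviations is the same orthogonal decomposition that HSR implement by a change of basis, and it is an elementary case of symmetry reduction \citep{gp}. The saving comes from applying it to the update rule, before anything is expanded. Among later unified analyses, \citet{hwl} treat SVRG and Katyusha, and \citet{zhm} give a short proof for SAG, SAGA, and IAG, with high-probability bounds for the first two. These do not yield the certificates considered here, and we know of no proof of Theorem~\ref{thm:small} other than the original one.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} puts the three methods in a common form. Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} mentions two open directions.

\section{Preliminaries}\label{sec:prelim}

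\subsection{Notation and Background}

Points of $\R^p$ are written as rows. The standard basis columns of $\R^n$ are $e_1,\dots,e_n$, and $e$ is their sum. For a symmetric matrix $M$ and a matrix $Z$ with rows $z_1,\dots,z_d\in\R^p$, put
\[
M[Z]=M[z_1,\dots,z_d]:=\tr(Z^TMZ)=\sum_{j,l}M_{jl}\ip{z_j}{z_l}.
\]
This is the quadratic form of $M\otimes I_p$. It is nonpositive when $M$ is negative semidefinite, written $M\le0$. A star in a matrix denotes an entry determined by symmetry.

Write $\E_i$ for the average $\frac1n\sum_{i=1}^n$. A family of vectors $\zeta_1,\dots,\zeta_n$ has mean $\bar\zeta=\E_i\zeta_i$ and deviations $\hat\zeta_i=\zeta_i-\bar\zeta$. Since $\E_i\hat\zeta_i=0$, every quadratic form $F$, definite or not, satisfies the \emph{mean--variance identity}
\begin{equation}\label{eq:mv}
\E_iF(\zeta_i)=F(\bar\zeta)+\E_iF(\hat\zeta_i).
\end{equation}

The sampled indices $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,n\}$. For a function $V$ of the state, $V^k$ is its value at time $k$, and $V_i^+$ is its value after one step with index $i$. By conditioning and induction,
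\begin{equation}\label{eq:iterate}
\E_iV_i^+\le\rho^2V\ \text{ at every state}\quad\Longrightarrow\quad \E V^{k+1}\le\rho^2\,\E V^k\ \text{ and }\ \E V^k\le\rho^{2k}V^0 .
\end{equation}
We therefore study a single step and usually omit $k$.

\subsection{Quadratic Constraints}

Let $x^*$ be the solution and $v$ the point at which gradients are evaluated. Set
\[
u=v-x^*,\qquad G_i=\nabla f_i(v)-\nabla f_i(x^*),\qquad S_\gamma(u,G)=2\ip{Lu-G}{\gamma u+G}.
\]
The functions enter the analysis only through two constraints, required for all $v$ and $i$:
\begin{equation}\label{eq:qc}
S_\nu(u,\bar G)\ge0,\qquad S_\gamma(u,G_i)\ge0 .
\end{equation}
For multipliers $\lambda_1,\lambda_2\ge0$, let $\sigma=2L(\nu\lambda_1+\gamma\lambda_2)$ and $\tau=(L-\nu)\lambda_1+(L-\gamma)\lambda_2$. Then
\begin{equation}\label{eq:supply}
\begin{split}
0\le\Psi&:=\lambda_1S_\nu(u,\bar G)+\lambda_2\E_iS_\gamma(u,G_i)\\
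&=\sigma\|u\|^2+2\tau\ip{u}{\bar G}-2\lambda_1\|\bar G\|^2-2\lambda_2\E_i\|G_i\|^2 .
\end{split}
\end{equation}

For the three concrete methods we adopt the assumptions of HSR. Let $m,L>0$, and let $\mathcal F(\mu,L)$ denote the $\mu$-strongly convex, $L$-smooth functions. The second constraint in \eqref{eq:qc} holds with
\[
\gamma=-m\ \text{ if } f_i\in\mathcal F(m,L),\qquad \gamma=0\ \text{ if } f_i\in\mathcal F(0,L),\qquad \gamma=L\ \text{ if $f_i$ is $L$-smooth}.
\]
The first two cases are the standard co-coercivity inequality \citep[Theorems~2.1.5 and~2.1.12]{nesterov}, and the third is the Lipschitz bound.

For SAGA and Finito, $g$ has a unique minimizer $x^*$ and the first constraint holds with $\nu=-m$, where $m\le L$. This is the class $\mathcal S(m,L)$ of HSR, which contains nonconvex functions. The constraint can be rearranged as $(L-m)\ip{u}{\bar G-mu}\ge\|\bar G-mu\|^2$, so
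\begin{equation}\label{eq:mono}
\ip{u}{\bar G}\ge m\|u\|^2 .
\end{equation}
For SDCA, $x^*$ minimizes $\E_if_i(x)+\frac m2\|x\|^2$, and $\E_if_i\in\mathcal F(0,L)$. In this case $\nu=0$ and $\gamma\in\{0,L\}$.

\section{A Row Replacement Model for Stochastic Optimization Methods}\label{sec:model}

We describe one step of each method, with stepsize $\alpha>0$ and sampled index $i$. Rows other than the $i$-th do not change.

\begin{enumerate}
\item (SAGA) Here $v=x$, $x^+=x-\alpha(\nabla f_i(x)-y_i+\bar y)$, and $y_i^+=\nabla f_i(x)$. Put $a_j=y_j-\nabla f_j(x^*)$. Since $\sum_j\nabla f_j(x^*)=0$,
\begin{equation}\label{eq:saga}
u_i^+=u-\alpha(G_i-\hat a_i),\qquad a_i^+=G_i .
\end{equation}
\item (Finito) Here $v=\bar x-n\alpha\bar y$, $x_i^+=v$, and $y_i^+=\nabla f_i(v)$. With the same $a_j$ and with $b_j=x_j-x^*$,
\begin{equation}\label{eq:finito}
u=\bar b-n\alpha\bar a,\qquad (a_i^+,b_i^+)=(G_i,u).
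\end{equation}
\item (SDCA) Here $v=x=\bar y/m$ and $y_i^+=y_i-\beta(\nabla f_i(x)+y_i)$, where $\beta=\alpha mn$. Put $a_j=y_j+\nabla f_j(x^*)$. Since $\sum_j\nabla f_j(x^*)=-mnx^*$,
\begin{equation}\label{eq:sdca}
u=\bar a/m,\qquad a_i^+=(1-\beta)a_i-\beta G_i .
\end{equation}
\end{enumerate}

In each case there are rows $z_1,\dots,z_n$ and a shared quantity $s$. A step replaces $z_i$ by $t_i$ and $s$ by $s_i'$, as listed in Table~\ref{tab:model}. The Lyapunov functions in Theorem~2 of HSR are exactly
\begin{equation}\label{eq:V}
V=\sum_{j=1}^nQ[z_j]+R[s].
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c|c|c}
\hline
Method & $z_i$ & $t_i$ & $s$ & $s_i'$ & $Q$ & $R$\\ \hline
SAGA & $a_i$ & $G_i$ & $u$ & $u-\alpha(G_i-\hat a_i)$ & $p_1$ & $p_2$\\
Finito & $(a_i,b_i)$ & $(G_i,u)$ & $n\bar z$ & $s+t_i-z_i$ & $\diag(p_1,p_4)$ & $\left[\begin{smallmatrix}p_2&p_3\\p_3&p_5\end{smallmatrix}\right]$\\
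SDCA & $a_i$ & $(1-\beta)a_i-\beta G_i$ & $n\bar z$ & $s+t_i-z_i$ & $p_1$ & $p_2$\\ \hline
\end{tabular}
\caption{The three methods and their Lyapunov weights.}\label{tab:model}
\end{table}

\section{Analysis of Stochastic Methods Using Means and Deviations}\label{sec:results}

\subsection{The General LMI Condition}

The abstract model of HSR has a state $\xi^k\in\R^{n_\xi\times p}$ and reads
\begin{equation}\label{eq:jump}
\xi^{k+1}=A_{i_k}\xi^k+B_{i_k}w^k,\qquad v^k=C\xi^k,
\end{equation}
where $w^k$ has rows $\nabla f_1(v^k),\dots,\nabla f_n(v^k)$. Stacking the rows into one vector gives their Kronecker product notation. The model comes with an equilibrium: $C\xi^*=x^*$ and $\xi^*=A_i\xi^*+B_iw^*$ for all $i$, where $w^*$ has rows $\nabla f_j(x^*)$.

\begin{theorem}[HSR, Theorem 1]\label{thm:large}
Suppose \eqref{eq:qc} holds for some scalars $\nu,\gamma$. Let $H=\mat{D_1C&D_2}$, where
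\[
D_1=\mat{L&\nu&L&\gamma&\cdots&L&\gamma}^T,\qquad D_2=\mat{-\frac en&\frac en&-e_1&e_1&\cdots&-e_n&e_n}^T,
\]
and let $\Lambda=\diag(\lambda_1,\frac{\lambda_2}nI_n)\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ with $\lambda_1,\lambda_2\ge0$. If a positive definite matrix $P$ satisfies
\[
K:=\E_i\mat{A_i&B_i}^TP\mat{A_i&B_i}-\diag(\rho^2P,0)+H^T\Lambda H\le0,
\]
then $V=P[\xi-\xi^*]$ obeys $\E V^{k+1}\le\rho^2\E V^k$ along \eqref{eq:jump}. Moreover, in the Frobenius norm,
$\E\|\xi^k-\xi^*\|^2\le\rho^{2k}\cond(P)\|\xi^0-\xi^*\|^2$.
\end{theorem}

\subsection{The Small LMI Conditions}

\begin{theorem}[HSR, Theorem 2]\label{thm:small}
Make the assumptions of Section~\ref{sec:prelim}. Let $0\le\rho\le1$ and $\lambda_1,\lambda_2\ge0$, and put $\kappa=1-n(1-\rho^2)$ and $\lambda=\lambda_1+\lambda_2$. Let the weights $p_j$ be real, with $p_2\ge0$ for SAGA. If the matrices below satisfy $N\le0$ and $M\le0$, then the function \eqref{eq:V} obeys $\E V^k\le\rho^{2k}V^0$ from every initial state.
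\begin{enumerate}
\item (SAGA)
\[
N=\mat{\alpha^2p_2-\kappa p_1&-\alpha^2p_2\\ \ast&p_1+\alpha^2p_2-2\lambda_2},\qquad
M=\mat{(1-\rho^2)p_2+\sigma&\tau-\alpha p_2\\ \ast&p_1+\alpha^2p_2-2\lambda}.
\]
\item (Finito)
\begin{gather*}
N=\mat{p_2-\kappa p_1&p_3&-p_2\\ \ast&p_5-\kappa p_4&-p_3\\ \ast&\ast&p_1+p_2-2\lambda_2},\\
M=\mat{M_{11}&-n\kappa p_3-n\alpha(p_4+np_5+\sigma)&(n-1)p_2-n\alpha(p_3+\tau)\\ \ast&n(1-\rho^2)(p_4+np_5)+\sigma&np_3+\tau\\ \ast&\ast&p_1+p_2-2\lambda},\\
M_{11}=\big((n-1)^2-n^2\rho^2\big)p_2-\kappa p_1-2n(n-1)\alpha p_3+n^2\alpha^2(p_4+p_5+\sigma).
\end{gather*}
\item (SDCA)
\begin{gather*}
N=\mat{((1-\beta)^2-\kappa)p_1+\beta^2p_2&\beta^2p_2-\beta(1-\beta)p_1\\ \ast&\beta^2(p_1+p_2)-2\lambda_2},\\
M=\mat{M_{11}&\tau/m-\beta(1-\beta)p_1-\beta(n-\beta)p_2\\ \ast&\beta^2(p_1+p_2)-2\lambda},\\
M_{11}=\big((1-\beta)^2-\kappa\big)p_1+\big((n-\beta)^2-n^2\rho^2\big)p_2+\sigma/m^2 .
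\end{gather*}
\end{enumerate}
\end{theorem}

These are the matrices of HSR with abbreviated entries, except that their second Finito matrix is $M/n$. They also impose positivity conditions on the $p_j$. Those make $V$ positive definite and are not needed for the inequality. For SAGA and SDCA they display the conclusion after division by $p_2$ and $p_2m^2n^2$ respectively, which presupposes $p_2>0$.

\subsection{Analytical Rate Bounds for SAGA, Finito, and SDCA}

We keep the assumptions of Section~\ref{sec:prelim}, and say that $V$ \emph{contracts by $\delta$} if $\E_iV_i^+\le(1-\delta)V$ at every state. In all cases below $\delta\le1$, so \eqref{eq:iterate} gives $\E V^k\le(1-\delta)^kV^0$.

\begin{corollary}[SAGA]\label{cor:saga}
In each row below, $V=\|u\|^2+c\sum_j\|a_j\|^2$ contracts by $\min\{\omega/n,\eta\}$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c}
f_i&\text{range}&c&\omega&\eta\\ \hline
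\mathcal F(m,L)&\alpha\le\frac1{2L}&\frac\alpha L&\frac{1-2L\alpha}{1-L\alpha}&2m\alpha-\frac{m^2\alpha}{L(1-L\alpha)}\\
\mathcal F(m,L)&\alpha\le\frac4{9L}&\frac{2\alpha}{3L}&\frac{4-9L\alpha}{4-3L\alpha}&2m\alpha-\frac{3m^2\alpha}{L(4-3L\alpha)}\\
\mathcal F(0,L)&2L\alpha\le\theta\le1&\frac{\theta\alpha}L&\frac{\theta-2L\alpha}{\theta-L\alpha}&2(1-\theta)m\alpha\\
L\text{-smooth}&\theta\ge2&\theta\alpha^2&\frac{\theta-2}{\theta-1}&2m\alpha-2\theta L^2\alpha^2
\end{array}
\]
\end{corollary}

\begin{corollary}[Finito]\label{cor:finito}
In each row below, $V=\|u\|^2+\sum_j(c\|a_j\|^2+d\|b_j\|^2)$ contracts by $\delta$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c|c}
f_i&\text{range}&\alpha&c&d&\delta\\ \hline
\mathcal F(m,L)&n^2\ge50L/m&\frac1{5L}&5\alpha^2&\frac m{10L}&\min\{\frac1{2n},\frac m{20L}\}\\
\mathcal F(0,L)&n^2\ge64L/m&\frac1{8L}&4\alpha^2&\frac m{16L}&\min\{\frac1{3n},\frac m{16L}\}\\
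L\text{-smooth}&n\ge48L^2/m^2&\frac1{2nm}&4\alpha^2&\frac3{8n}&\frac1{3n}
\end{array}
\]
In addition, for every $n$, Corollary~\ref{cor:saga} holds for Finito with $a_j$ replaced by $\hat a_j-\hat b_j/(n\alpha)$.
\end{corollary}

\begin{corollary}[SDCA]\label{cor:sdca}
Suppose that $f_i\in\mathcal F(0,L)$ and $\alpha\le\frac2{L+2mn}$, or that the $f_i$ are $L$-smooth and $\alpha\le\frac m{L^2+m^2n}$. Then $V=\|u\|^2+\frac{\alpha^2}{\beta(1-\beta)}\sum_j\|a_j\|^2$ contracts by $m\alpha$.
\end{corollary}

These statements contain the three corollaries in Section~4.4 of HSR, with the same initial constants. Their relation to earlier work is as follows.

\begin{enumerate}
\item (SAGA) The first two rows are those of HSR, whose parameter $b$ is our $\theta$. Their $\eta$ is smaller than ours by $\frac{m^2\alpha(1-\theta)^2}{L(2-\theta-L\alpha)}$ in the third row and by $m\alpha/2$ in the fourth. Their special cases follow by substitution. For example, with $D=m^2n+L^2$, the choice $\alpha=m/(4D)$, $\theta=2D/L^2$ in the fourth row gives the factor $1-m^2/(4D)$, where they have $1-m^2/(8D)$. Combining a variance decomposition with Young's inequality, as we do in Lemma~\ref{lem:step}, goes back to \citet{saga}; see also \citet{hofmann}.
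\item (Finito) The table is that of HSR, with $\frac m{16L}$ in place of $\frac{5m}{176L}$. \citet{saga} already discuss the kinship of SAGA and Finito. \citet{qian} use the combination $b_j-n\alpha a_j$ in a Lyapunov function, and obtain linear convergence without a big data condition for convex $f_i$ and strongly convex $g$. We use the same combination. Centering it makes the comparison with SAGA exact, and we have not seen this step elsewhere.
\item (SDCA) The statement is that of HSR. Our proof is the calculation of \citet{sdca}, run with the weight found by HSR.
\end{enumerate}

\section{Main Technical Proofs}\label{sec:proofs}

\subsection{Proof of the General LMI Condition (Theorem~\ref{thm:large})}

Let $Z=\left[\begin{smallmatrix}\xi-\xi^*\\w-w^*\end{smallmatrix}\right]$. Then $\mat{A_i&B_i}Z=\xi_i^+-\xi^*$. The rows of $HZ$ come in the pairs $(Lu-\bar G,\ \nu u+\bar G)$ and $(Lu-G_i,\ \gamma u+G_i)$, so $\Lambda[HZ]=\Psi$. Hence
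\[
0\ge K[Z]=\E_iV_i^+-\rho^2V+\Psi\ge\E_iV_i^+-\rho^2V .
\]
Apply \eqref{eq:iterate}, and bound $V$ on both sides using the extreme eigenvalues of $P$. \qed

\subsection{Proof of the Small LMI Conditions (Theorem~\ref{thm:small})}

Only row $i$ changes, and $\sum_jQ[z_j]=n\E_iQ[z_i]$. Therefore
\[
\E_iV_i^+-\rho^2V=\E_i\big(Q[t_i]-\kappa Q[z_i]+R[s_i']\big)-\rho^2R[s].
\]
Add \eqref{eq:supply} and split each average by \eqref{eq:mv}. This gives
\begin{equation}\label{eq:key}
\E_iV_i^+-\rho^2V+\Psi=\mathcal M+\E_i\mathcal N_i,
\end{equation}
where
\begin{align*}
\mathcal M&=Q[\bar t\,]-\kappa Q[\bar z]+R[\bar s']-\rho^2R[s]+\sigma\|u\|^2+2\tau\ip u{\bar G}-2\lambda\|\bar G\|^2,\\
\mathcal N_i&=Q[\hat t_i]-\kappa Q[\hat z_i]+R[\hat s_i']-2\lambda_2\|\hat G_i\|^2 .
\end{align*}
Since $\Psi\ge0$, by \eqref{eq:iterate} it suffices to show that $\mathcal M\le0$ and $\mathcal N_i\le0$. We read the means and deviations from Table~\ref{tab:model}. The matrices $M$ and $N$ then list the coefficients of these two forms.

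\begin{enumerate}
\item (SAGA) We have $\bar t=\bar G$, $\bar s'=u-\alpha\bar G$, $\hat t_i=\hat G_i$, and $\hat s_i'=\alpha(\hat a_i-\hat G_i)$. Thus
\[
\mathcal M=M[u,\bar G]-\kappa p_1\|\bar a\|^2,\qquad\mathcal N_i=N[\hat a_i,\hat G_i].
\]
The extra term is nonpositive, because $N_{11}\le0$ gives $\kappa p_1\ge\alpha^2p_2\ge0$.
\item (Finito) We have $\bar t=(\bar G,u)$ with $u=\bar b-n\alpha\bar a$, and $\bar s'=((n-1)\bar a+\bar G,\ n\bar b-n\alpha\bar a)$. The deviations are $\hat t_i=(\hat G_i,0)$ and $\hat s_i'=(\hat G_i-\hat a_i,\,-\hat b_i)$. Thus
\[
\mathcal M=M[\bar a,\bar b,\bar G],\qquad\mathcal N_i=N[\hat a_i,\hat b_i,\hat G_i].
\]
\item (SDCA) We have $u=\bar a/m$, $\bar t=(1-\beta)\bar a-\beta\bar G$, and $\bar s'=(n-\beta)\bar a-\beta\bar G$. The deviations are $\hat t_i=(1-\beta)\hat a_i-\beta\hat G_i$ and $\hat s_i'=-\beta(\hat a_i+\hat G_i)$. Thus
\[
\mathcal M=M[\bar a,\bar G],\qquad\mathcal N_i=N[\hat a_i,\hat G_i].
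\]
\end{enumerate}
In each case $M\le0$ and $N\le0$ finish the proof. \qed

\begin{remark}
For $n\ge2$ nothing is lost in the splitting. Identity \eqref{eq:key} is algebraic and holds for arbitrary vectors $G_i$. Taking all pairs $(z_i,G_i)$ equal isolates $\mathcal M$. Taking two opposite pairs, with all other variables zero, isolates $\frac2n\mathcal N_1$. So the left side of \eqref{eq:key} is a nonpositive form exactly when $M\le0$ and $N\le0$.
\end{remark}

\subsection{Analytical Proof for SAGA (Corollary~\ref{cor:saga})}

For the explicit rates it is quicker to use \eqref{eq:mv} directly than to test the LMIs.

\begin{lemma}\label{lem:step}
Make the assumptions of Section~\ref{sec:prelim} for SAGA and Finito. Let $c>0$, $r>\alpha^2$, and $q=r\alpha^2/(r-\alpha^2)$. For any $h_1,\dots,h_n\in\R^p$,
\[
\E_i\big(\|u-\alpha(G_i-\hat h_i)\|^2+c\|G_i\|^2\big)\le(1-\eta)\|u\|^2+q\,\E_i\|h_i\|^2,
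\]
where
\[
\eta=2m\alpha-\begin{cases}
m^2\alpha^2/\big(L^2(r-\alpha^2)\big)&\text{if }f_i\in\mathcal F(m,L)\text{ and }r+c=2\alpha/L,\\
mL(r+c)&\text{if }f_i\in\mathcal F(0,L)\text{ and }r+c\le2\alpha/L,\\
L^2(r+c)&\text{if the $f_i$ are $L$-smooth}.
\end{cases}
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mv}, the first term averages to $\|u-\alpha\bar G\|^2+\alpha^2\E_i\|\hat G_i-\hat h_i\|^2$. Since $1/r+1/q=1/\alpha^2$, Young's inequality gives $\alpha^2\|\hat G_i-\hat h_i\|^2\le r\|\hat G_i\|^2+q\|\hat h_i\|^2$. Using \eqref{eq:mv} again, the left side is at most $q\E_i\|h_i\|^2$ plus
\[
\|u\|^2-2\alpha\ip u{\bar G}-(r-\alpha^2)\|\bar G\|^2+(r+c)\E_i\|G_i\|^2 .
\]
Insert the bound $\E_i\|G_i\|^2\le L\gamma\|u\|^2+(L-\gamma)\ip u{\bar G}$ from \eqref{eq:qc}. In the first case the result is
\[
(1-2m\alpha)\|u\|^2+\tfrac{2m\alpha}L\ip u{\bar G}-(r-\alpha^2)\|\bar G\|^2,
\]
and we maximize over $\bar G$. In the other two cases the coefficient of $\ip u{\bar G}$ is nonpositive, so we discard the $\|\bar G\|^2$ term and use \eqref{eq:mono}.
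\end{proof}

Apply the lemma to \eqref{eq:saga} with $h_j=a_j$. We obtain
\[
\E_iV_i^+\le(1-\eta)\|u\|^2+\Big(1-\frac{1-q/c}n\Big)\,c\sum_j\|a_j\|^2 .
\]
Choose $r=2c$ in the second row of Corollary~\ref{cor:saga} and $r=c$ in the others. The stated ranges ensure $r>\alpha^2$, and $\omega=1-q/c$ and $\eta$ take the tabulated values. \qed

\subsection{Analytical Proof for Finito (Corollary~\ref{cor:finito})}

Put $h_j=a_j-b_j/(n\alpha)$. By \eqref{eq:finito} we have $u=-n\alpha\bar h$, and hence
\begin{equation}\label{eq:recenter}
h_i^+=G_i+\bar h,\qquad u_i^+=u-\alpha(h_i^+-h_i)=u-\alpha(G_i-\hat h_i).
\end{equation}
Subtracting the old mean $\bar h$ from the updated table leaves the table $\hat h$ with its $i$-th row replaced by $G_i$. So the pair $(u,\hat h)$ evolves by the SAGA step \eqref{eq:saga}, followed by centering of the table. By \eqref{eq:mv}, centering cannot increase a sum of squared norms. This proves the last assertion of the corollary.

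For the three tabulated bounds, let $T=\sum_j(c\|a_j\|^2+d\|b_j\|^2)$. The condition on $n$ gives $c\le dn^2\alpha^2$ in each row, so $c\sum_j\|h_j\|^2\le2T$. Lemma~\ref{lem:step} with $r=c$, together with \eqref{eq:finito} and \eqref{eq:recenter}, yields
\[
\E_iV_i^+\le(1-\eta+d)\|u\|^2+\Big(1-\frac{1-2q/c}n\Big)T .
\]
In the three rows, $1-2q/c$ equals $\frac12$, $\frac13$, $\frac13$, and respectively
\[
\eta=\frac{2m}{5L}-\frac{m^2}{4L^2}\ge\frac{3m}{20L},\qquad\eta=\frac m{8L},\qquad\eta=\frac1n-\frac{2L^2}{n^2m^2}\ge\frac{23}{24n}.
\]
In each row, both $\eta-d$ and $(1-2q/c)/n$ are at least $\delta$. \qed

\subsection{Analytical Proof for SDCA (Corollary~\ref{cor:sdca})}

Both stepsize conditions give $0<\beta<1$. By \eqref{eq:sdca}, $u_i^+=u-\alpha(a_i+G_i)$ and
\[
\|a_i^+\|^2=(1-\beta)\|a_i\|^2+\beta\|G_i\|^2-\beta(1-\beta)\|a_i+G_i\|^2 .
\]
The terms in $\|a_i+G_i\|^2$ cancel in $V_i^+$. Using $\bar a=mu$ and $\beta/n=m\alpha$, we get
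\[
\E_iV_i^+-(1-m\alpha)V=\alpha\Big(\frac\alpha{1-\beta}\E_i\|G_i\|^2-2\ip u{\bar G}-m\|u\|^2\Big).
\]
Here $\ip u{\bar G}\ge0$ by \eqref{eq:qc} with $\nu=0$. In the convex case, $\E_i\|G_i\|^2\le L\ip u{\bar G}$ and $\alpha L\le2(1-\beta)$. In the smooth case, $\E_i\|G_i\|^2\le L^2\|u\|^2$ and $\alpha L^2\le m(1-\beta)$. Either way the right side is nonpositive. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

The two small LMIs of HSR are the mean part and the variance part of a one-step identity, and both can be read from the update rule. The same splitting gives the explicit rates and reduces Finito to SAGA. Two questions lie outside this argument.

\medskip\noindent\textbf{Non-uniform sampling.} Identity \eqref{eq:mv} holds for any distribution. However, the sampling mean then differs from the table mean used by the algorithm, and it remains to find weights under which the splitting is still exact.

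\medskip\noindent\textbf{SAG.} This method fits the model of Section~\ref{sec:model}, so \eqref{eq:key} applies to it. HSR report that the constraints \eqref{eq:qc} do not certify its known rates. It would be useful to have an equally short derivation that also tracks function values.

\end{document}
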